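\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\PoA}{PoA}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\IR}{\mathcal{I_R}}

\title{\bf Exact Price of Anarchy in Cost-Sharing Games\\ by Sorting Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed resource allocation can be organized as a game, whose price of
anarchy then certifies the quality of the outcome. Chandan, Paccagnan and Marden
studied $n$-agent games in which all resource costs are multiples of one positive
function and are shared by one anonymous rule. They showed that the pure price of
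anarchy of this class is given exactly by a linear program in two unknowns. The
earlier proofs build a worst-case game from a solution of the program and verify
its equilibrium. We give a short proof in which this step is absent. Farkas'
lemma provides one multiplier per agent, and sorting the multipliers shows that
their mean can replace them all. The primal and dual characterizations follow
from a single cycle of three inequalities. We then recover the program for the
optimal sharing rule and apply the argument to convex costs.
\end{abstract}

\section{Introduction}

Many multiagent systems are too large to be run from one place, so that each
agent must choose its resources from local information. Game design addresses
this by giving every agent a cost function of its own and letting the agents
settle at a Nash equilibrium. The guarantee that comes with such a design is its
price of anarchy, the largest ratio between the system cost at an equilibrium
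and the least possible system cost.

This ratio is a supremum over infinitely many games. For cost-sharing games,
Chandan, Paccagnan and Marden \cite{cpm} proved that it can nevertheless be
computed, and even optimized, by small linear programs. One direction is
routine, since adding up the agents' equilibrium conditions gives an upper
bound. The substance of the theorem is that nothing is lost when $n$ conditions
are replaced by their sum.

We give a direct reason for this. By Farkas' lemma, some \emph{weighted} sum of
the conditions loses nothing. The weights must cope with every possible
resource, including one that the lightest agents leave and the heaviest agents
join. On that resource, equal weights do at least as well.

\subsection{Problem Formulation}

Fix the agents $N=\{1,\dots,n\}$, a cost function $c:N\to\R_{>0}$ with $c(1)=1$,
and a distribution rule $f:N\to\R_{\ge0}$. Write $F(j)=f(j)c(j)$ for $j\in N$,
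and set $c(0)=F(0)=F(n+1)=0$. The last two values are only ever multiplied by
zero.

A game consists of a finite set $\mathcal R$ of resources with values $v_r\ge0$,
and a nonempty action set $\mathcal A_i\subseteq2^{\mathcal R}$ for each agent.
An allocation $s=(s_1,\dots,s_n)$ picks one action per agent, and $|s|_r$ counts
the agents that use $r$. The system cost and the agents' costs are
\[
 C(s)=\sum_{r\in\mathcal R}v_r\,c(|s|_r),\qquad
 J_i(s)=\sum_{r\in s_i}v_r\,F(|s|_r).
\]

\begin{definition}[Nash equilibrium]
An allocation $s$ is a (pure Nash) equilibrium if $J_i(s)\le J_i(t_i,s_{-i})$
for every $i\in N$ and $t_i\in\mathcal A_i$. Here $(t_i,s_{-i})$ is $s$ with
$s_i$ replaced by $t_i$.
\end{definition}

Let $\mathcal G_f$ be the class of games in which every allocation has positive
system cost. Once resources of value zero are deleted, this is the standing
assumption of \cite{cpm}. The price of anarchy is
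\[
 \PoA(f)=\sup\Big\{\frac{C(s)}{C(t)}:\ G\in\mathcal G_f,\ s\text{ an equilibrium
 of }G,\ t\text{ an allocation of }G\Big\}.
\]
We put $\rho=1/\PoA(f)\in[0,1]$, with the conventions $1/\infty=0$ and
$1/0=\infty$. Then
\begin{equation}\label{eq:rho}
 \rho\,C(s)\le C(t)\qquad\text{for every equilibrium $s$ and allocation $t$}
\end{equation}
in \emph{every} game, whether or not it lies in $\mathcal G_f$. To see this, add
a new resource of value $\varepsilon>0$ to all actions of agent~1. The
equilibria are unchanged, every system cost grows by $\varepsilon$, and the new
game lies in $\mathcal G_f$. Now let $\varepsilon\to0$.

\subsection{Our Contributions}

The characterization and design theorems below are due to \cite{cpm}. Our
contribution is the proof of exactness.
\begin{itemize}
\item We prove the primal and dual characterizations \cite[Thms.~1 and~2]{cpm}
together, for all $n$, $c$ and $f$ as above, including those with infinite price
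of anarchy (Theorem~\ref{thm:main}). A single substitution takes the place of
the construction and verification of a worst-case game.
\item We deduce the design program \cite[Thm.~3]{cpm} for the set of all rules,
and for any set of rules closed under nonnegative scaling
(Theorem~\ref{thm:design}).
\item As a by-product, we observe that a finite price of anarchy is attained
with at most $n+1$ resources (Corollary~\ref{cor:small}).
\end{itemize}

\subsection{Related Works}

The proof in \cite{cpm} adapts the analysis of welfare maximization in
\cite{pcm}, which has since been extended to information networks \cite{sb}. It
relaxes the equilibrium conditions to their sum and groups resources by triples
$(a,x,b)$, a parametrization credited there to Ward. To show that the relaxation
is exact, it arranges $n$ resources in a cycle for each triple, assigns shifted
arcs to the agents, and checks the equilibrium through a potential function.
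Lagrangian duality and a case analysis then give the two-variable program.

The simplest earlier proof that we know is the same authors' later argument by
generalized smoothness \cite{gs1,gs2}, in the spirit of Roughgarden's tightness
theorem \cite{rough}. It obtains the upper bound directly. For the lower bound
it analyzes the optimal smoothness parameters and builds a matching game from
them, with at most $2n$ resources \cite[Thm.~4]{gs1}. Our proof needs neither
that analysis nor the construction. In exchange, it gives no explicit formula
for a worst-case game.

The closest work in method is Bil\`o's primal-dual approach \cite{bilo1,bilo2};
see also Nadav and Roughgarden \cite{nr}. We take from \cite{bilo2} the idea of
indexing resources by all pairs of sets of agents, with one dual variable per
agent. This gives an exact program with $4^n$ constraints, and exponential size
is an obstacle that \cite{pcm,gs2} point out in the primal-dual approach. The
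step we add, which we have not seen elsewhere, is the sorting argument that
takes this large program to the small one. It is an elementary form of the
familiar symmetry reduction of linear programs. The two easy inequalities
(Steps~2 and~3 below) are condensed versions of arguments in \cite{cpm}, and we
prove them in full.

\subsection{An illustration of the argument}\label{sec:ill}

Take $n=3$, $c(j)=j^2$ and the Shapley rule $f(j)=1/j$. Farkas' lemma will give
multipliers for the agents, say $\lambda_1\le\lambda_2\le\lambda_3$, that
satisfy one inequality for each way of using a resource; see \eqref{eq:big}.
Consider a resource that agent~1 leaves and agent~3 joins, and another that
agents~1 and~2 leave and agent~3 joins. Their inequalities are
\[
 1-\rho+\lambda_1-2\lambda_3\ge0,\qquad
 1-4\rho+2(\lambda_1+\lambda_2)-3\lambda_3\ge0 .
\]
Replacing each multiplier by the mean $\lambda$ cannot decrease either left
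side. Hence $1-\rho-\lambda\ge0$ and $1-4\rho+\lambda\ge0$, and adding gives
$\rho\le2/5$. This is the classical lower bound of $5/2$ on the price of anarchy
\cite{aae,ck}, obtained without exhibiting a bad equilibrium.

\section{Characterizing the Price of Anarchy}

The proof of the main theorem uses two textbook facts \cite[Ch.~7]{schrijver}.
First, a feasible linear program with finite optimal value attains that value.
The second is the following.

\medskip\noindent\textbf{Farkas' lemma.}
\emph{Let $M\in\R^{n\times m}$ and $g\in\R^m$. If $g^\top v\ge0$ for all
$v\in\R^m_{\ge0}$ with $Mv\le0$, then $g+M^\top y\ge0$ for some
$y\in\R^n_{\ge0}$.}

\begin{definition}
Let
\begin{align*}
 \I&=\{(a,x,b)\in\mathbb Z_{\ge0}^3:\ 1\le a+x+b\le n\},\\
 \IR&=\{(a,x,b)\in\I:\ axb=0\ \text{ or }\ a+x+b=n\},
\end{align*}
and for $(a,x,b)\in\I$ let $e(a,x,b)=aF(a+x)-bF(a+x+1)$.
\end{definition}

\begin{theorem}[{\cite[Thms.~1 and 2]{cpm}}]\label{thm:main}
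For every $n$, $c$ and $f$ as above, the programs
\begin{equation}\tag{P}\label{P}
\begin{aligned}
 P^*=\min_{\theta\in\R_{\ge0}^{\I}}\ &\sum_{\I}c(b+x)\,\theta(a,x,b)\\
 \text{s.t. }&\sum_{\I}e(a,x,b)\,\theta(a,x,b)\le0,\qquad
 \sum_{\I}c(a+x)\,\theta(a,x,b)=1
\end{aligned}
\end{equation}
and
\begin{equation}\tag{D}\label{D}
\begin{aligned}
 D^*=\max_{\lambda\ge0,\ \mu\in\R}\ &\mu\\
 \text{s.t. }&c(b+x)-\mu\,c(a+x)+\lambda\,e(a,x,b)\ge0
 \qquad\forall(a,x,b)\in\IR
\end{aligned}
\end{equation}
attain their optima, and $\PoA(f)=1/P^*=1/D^*$.
\end{theorem}

\begin{proof}
We show that $\rho\le D^*\le P^*\le\rho$, reading $D^*$ and $P^*$ for now as a
supremum and an infimum. For $S,T\subseteq N$ put
\[
 d_i(S,T)=\begin{cases}
 F(|S|)&\text{if } i\in S\setminus T,\\
 -F(|S|+1)&\text{if } i\in T\setminus S,\\
 0&\text{otherwise.}\end{cases}
\]
Given allocations $s$ and $t$ of any game, let $S_r$ and $T_r$ be the sets of
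agents using $r$ in $s$ and in $t$. An agent that switches alone stops paying
for the resources it leaves and starts paying for those it joins, so
\begin{equation}\label{eq:dev}
 J_i(s)-J_i(t_i,s_{-i})=\sum_r v_r\,d_i(S_r,T_r).
\end{equation}

\emph{Step 1: $\rho\le D^*$.}
Take one resource for each pair $(S,T)$ of subsets of $N$, with an arbitrary
value $v_{S,T}\ge0$. Give agent $i$ the two actions $s_i=\{(S,T):i\in S\}$ and
$t_i=\{(S,T):i\in T\}$. By \eqref{eq:dev}, statement \eqref{eq:rho} for these
allocations reads
\[
 \sum_{S,T}v_{S,T}\,d_i(S,T)\le0\quad\forall i\in N
 \qquad\Longrightarrow\qquad
 \sum_{S,T}v_{S,T}\,\big[c(|T|)-\rho\,c(|S|)\big]\ge0 .
\]
Farkas' lemma therefore gives $\lambda_1,\dots,\lambda_n\ge0$ such that
\begin{equation}\label{eq:big}
 c(|T|)-\rho\,c(|S|)+F(|S|)\sum_{i\in S\setminus T}\lambda_i
 -F(|S|+1)\sum_{i\in T\setminus S}\lambda_i\ \ge\ 0
 \qquad\forall\,S,T\subseteq N.
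\end{equation}
Let $\lambda$ be their mean, and list the agents in nondecreasing order of
$\lambda_i$. Given $(a,x,b)\in\I$, let $S\setminus T$ be the first $a$ agents,
$S\cap T$ the next $x$, and $T\setminus S$ the last $b$. These groups are
disjoint because $a+x+b\le n$. The $a$ smallest multipliers add up to at most
$a\lambda$, and the $b$ largest to at least $b\lambda$. Since $F\ge0$,
\eqref{eq:big} yields
\[
 c(b+x)-\rho\,c(a+x)+\lambda\,e(a,x,b)\ge0 .
\]
Thus $(\lambda,\rho)$ is feasible for \eqref{D}.

\smallskip
\emph{Step 2: $D^*\le P^*$.}
Let $(\lambda,\mu)$ be feasible for \eqref{D}. The triples of $\I$ with given
$j=a+x$ and $l=b+x$ are
\begin{equation}\label{eq:seg}
 (j-x,\ x,\ l-x),\qquad \max\{0,j+l-n\}\le x\le\min\{j,l\}.
\end{equation}
Along this segment the constraint of \eqref{D} is affine in $x$. Both ends lie
in $\IR$, as the lower has $x=0$ or $a+x+b=n$ and the upper has $ab=0$. So the
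constraint holds on all of $\I$. Multiplying it by any $\theta$ feasible for
\eqref{P} and summing gives $\sum_{\I}c(b+x)\,\theta(a,x,b)\ge\mu$.

\smallskip
\emph{Step 3: $P^*\le\rho$.}
Let $s$ be an equilibrium and $t$ an allocation of a game in $\mathcal G_f$. Let
$\theta(a,x,b)$ be the sum of $v_r/C(s)$ over the resources with
\[
 (|S_r\setminus T_r|,\ |S_r\cap T_r|,\ |T_r\setminus S_r|)=(a,x,b).
\]
Each such resource has $\sum_i d_i(S_r,T_r)=e(a,x,b)$, so summing the
nonpositive quantities \eqref{eq:dev} over $i$ gives the first constraint of
\eqref{P}. It also has $|S_r|=a+x$ and $|T_r|=b+x$, so the second constraint
holds and the objective equals $C(t)/C(s)$. The infimum of these ratios is
$\rho$.

\smallskip
Hence $\rho=D^*=P^*$. Both programs are feasible and have finite value, so
their optima are attained.
\end{proof}

The theorem also holds for rules $f:N\to\R$ of arbitrary sign, since $F\ge0$ was
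used only at the end of Step~1. If $\rho=0$, that step is immediate with
$\lambda=0$. If $\rho>0$, then \eqref{eq:big} with $T=\emptyset$ forces $F(j)>0$
for all $j\in N$.

Although the proof needs no worst-case game, a small one exists. The short
argument is in the Appendix.

\begin{corollary}\label{cor:small}
If $\PoA(f)<\infty$, then it is attained by a game in $\mathcal G_f$ with at
most $n+1$ resources.
\end{corollary}

\section{Optimizing the Price of Anarchy}

The rule enters \eqref{D} only through the product $\lambda f$. As in
\cite{cpm}, we can therefore absorb the multiplier into the rule. We write $e_f$
for $e$ to display its linear dependence on $f$.

\begin{theorem}[{\cite[Thm.~3]{cpm}}]\label{thm:design}
Let $\mathcal F$ be a nonempty set of rules closed under multiplication by
nonnegative scalars. Every solution $(f^*,\mu^*)$ of
\begin{equation}\label{eq:design}
 \max_{f\in\mathcal F,\ \mu\in\R}\ \mu\qquad\text{s.t.}\quad
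 c(b+x)-\mu\,c(a+x)+e_f(a,x,b)\ge0\quad\forall(a,x,b)\in\IR
\end{equation}
satisfies $\PoA(f^*)=1/\mu^*=\min_{f\in\mathcal F}\PoA(f)$. If $\mathcal F$ is
polyhedral, and in particular if it is the set of all rules, then
\eqref{eq:design} is a linear program and has a solution.
\end{theorem}

\begin{proof}
For each $f\in\mathcal F$, Theorem~\ref{thm:main} gives $\lambda\ge0$ such that
$(\lambda f,1/\PoA(f))$ is feasible for \eqref{eq:design}. Conversely,
$(1,\mu^*)$ is feasible for \eqref{D} with the rule $f^*$. Therefore
\[
 1/\PoA(f)\le\mu^*\le1/\PoA(f^*)\qquad\forall f\in\mathcal F,
\]
with equality for $f=f^*$. In the polyhedral case a solution exists, because
$(0,0)$ is feasible and the triple $(0,1,0)$ forces $\mu\le1$.
\end{proof}

The set $\mathcal F$ is left unspecified in \cite{cpm}, whose stated objective
is to optimize over all rules and whose proof rescales them. Some condition on
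$\mathcal F$ is needed: if every rule in it has $f(1)>1$, the triple $(0,0,1)$
makes \eqref{eq:design} infeasible.

\section{Special Case: Convex Cost Functions}

Suppose that the increments $c(j)-c(j-1)$ are nondecreasing on $N$. Then $F$ is
nondecreasing on $N$ for the marginal contribution rule, where
$F(j)=c(j)-c(j-1)$, and for the Shapley rule, where $F(j)=c(j)/j$. For such
rules one end of each segment \eqref{eq:seg} suffices.

\begin{corollary}[{\cite[Cor.~1(i)]{cpm}}]
If $F$ is nondecreasing on $N$, the constraints of \eqref{D} are equivalent to
\[
 \mu\,c(j)\le c(l)+\lambda\big[\min\{j,n-l\}F(j)-\min\{l,n-j\}F(j+1)\big]
\]
for all $j,l\in\{0,\dots,n\}$ with $j+l\ge1$.
\end{corollary}

\begin{proof}
If $j=0$ or $j=n$, the segment \eqref{eq:seg} is a single point. Otherwise the
left side of the constraint in \eqref{D} has slope $\lambda[F(j+1)-F(j)]\ge0$ in
$x$. In both cases it is smallest at $x=\max\{0,j+l-n\}$.
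\end{proof}

To complete the illustration, let $c(j)=j^2$, $F(j)=j$ and
$(\lambda,\mu)=(3/5,2/5)$. Five times the left side of the constraint in
\eqref{D} is at least $5l^2+j^2-3l(j+1)$. For $l=1$ this equals
$(j-1)(j-2)\ge0$. For $l\ne1$ it equals $(j-3l/2)^2+l(11l-12)/4\ge0$. So
$\PoA(f)\le5/2$. For $n\ge3$ the triples $(1,0,1)$ and $(2,0,1)$ give equality,
as in Section~\ref{sec:ill}.

\section{Conclusions}

For anonymous cost sharing with a fixed number of agents, the linear programs of
\cite{cpm} are exact because unequal weights on the equilibrium conditions never
do better than equal ones. Sorting the weights shows this at once, and the rest
of the proof is summation. The optimal distribution rule then follows by
rescaling.

\section*{Appendix}

\begin{proof}[Proof of Corollary~\ref{cor:small}]
In the game of Step~1, minimize $C(t)$ over the values $v\ge0$, subject to
$C(s)=1$ and the $n$ conditions that make $s$ an equilibrium. By \eqref{eq:rho},
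this linear program has value at least $\rho$. Conversely, an equilibrium $s'$
and an allocation $t'$ of any game in $\mathcal G_f$ give a feasible point with
objective $C(t')/C(s')$. Indeed, let $v_{S,T}$ be the sum of $v_r/C(s')$ over
the resources whose users are $S$ in $s'$ and $T$ in $t'$. So the value is
exactly $\rho$.

After slack variables are added, the program has $n+1$ equations in nonnegative
unknowns. It therefore has a basic optimal solution, with at most $n+1$ nonzero
entries. Delete the resources of value zero. In the remaining game $s$ is an
equilibrium, $C(s)=1$ and $C(t)=\rho$. By \eqref{eq:rho} every allocation costs
at least $\rho>0$, so the game lies in $\mathcal G_f$.
\end{proof}

\end{document}
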